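# Compositional Regression & Sparse Interventions: Rates and Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function composed of $s$-smooth functions of $t$ variables can be learned with squared error $n^{-2s/(2s+t)}$, however many covariates it has. This guarantee concerns the training distribution, and do-interventions are singular with respect to that distribution. We prove that the exponent remains free of the ambient dimension when any $m$ covariates may be intervened on, and we determine the price. The effective dimension rises from $t$ to $t+m$, up to an error of at most one that vanishes as $t$ grows. If the assigned values stay away from the boundary of the domain, it is $t+\min\{m,\,t+(m-t)/\min(s,2)\}$, up to an error of $4\sqrt{\min(m,t)}$. One estimator attains the upper bounds for all $m$ without knowing the design or the intervention targets.

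## 1 Introduction

Compositional structure is the standard statistical explanation of why deep networks can avoid the curse of dimensionality [1–4]. The resulting rates bound an average error under the training distribution. Yet fitted models are often asked what happens when a few inputs are set to chosen values. Dose-response analysis is one example, and inference for it requires error bounds at a fixed treatment value [5].

Existing theory leaves open whether the benefit of composition survives such queries. Likelihood-ratio arguments [6] do not apply to singular shifts. Results that allow singular shifts treat unstructured smoothness classes [7, 8]. Sup-norm bounds cover every shift, but their exponent depends on the ambient dimension even for a composition of two functions [9].

We show that the benefit does survive. Our results are the following.

- We construct one estimator whose worst-case excess risk over all interventions on $m$ covariates is $O(n^{-2s/(2s+t+m)})$, for every $m$ and every fixed depth, width and dimension (Theorem 1).
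- We prove that the surcharge $m$ cannot be replaced by any smaller number valid for all $t$ (Theorem 2).
- For interior intervention values we find a change of regime. Up to a lower-order term, the first $t$ intervened variables cost one dimension each, and every further one costs $1/\min(s,2)$ (Theorem 3).

## 2 Problem setting

A learner sees observational data only. It is then tested after an adversary has changed the mechanisms of a few covariates. The mechanism of the target stays fixed.

**Notation.** Fix $s\ge1$ and an integer $t\ge1$, and put $r=\min(s,2)$. The $C^s$ norm controls the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones. We write $|\cdot|$ for the maximum norm and $[B]=\{0,\dots,B-1\}$. "Bounded" and $\lesssim$ refer to constants that may depend on all fixed parameters, but not on the sample size $n$ or the scales $w,\delta$ used below.

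**Data generating process.** A *circuit of size $N$* has at most $N$ units. Each unit applies some $f:\mathbb R^t\to\mathbb R$ with $\|f\|_{C^s}\le N$ to $t$ affine combinations of the inputs and earlier units. The output is another affine combination. All coefficients lie in $[-N,N]$. Let $\mathcal C(d,N)$ be the set of these functions on $[0,1]^d$.

Hierarchical composition models whose constituents have at most $t$ variables and smoothness at least $s$ are circuits. For $t\ge2$ the converse holds too, since affine maps can be assembled from bivariate units. The case $t=1$ gives Kolmogorov–Arnold networks. Circuits of bounded size are bounded in $C^s$. Their sums and products again have bounded size, because $4ab=(a+b)^2-(a-b)^2$.

We observe $n$ independent copies of
$$X\sim P,\qquad Y=h(X)+\xi,$$
where $h\in\mathcal C(d,N)$ and $\xi\sim\mathcal N(0,1)$ is independent of $X$. The unknown law $P$ has a density of at least $1/\Gamma$ on $[0,1]^d$, where $\Gamma\ge1$.

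Let $\mathcal Q_m$ contain every law $Q$ on $[0,1]^d$ for which there is a set $S$ of at most $m$ coordinates such that $X_{-S}$ has density at most $\Gamma$. The conditional law of $X_S$ is arbitrary. The subfamily $\mathcal Q_m^\circ$ also requires $X_S\in[\frac14,\frac34]^S$.

Suppose the covariates follow an acyclic causal model with bounded conditional densities. Then, for suitable $\Gamma$, the family $\mathcal Q_m$ contains every acyclic replacement of $m$ mechanisms, including every $\mathrm{do}(X_S=a)$ with $|S|\le m$.

**Objective.** As the mechanism of $Y$ is invariant, the excess squared risk of $\hat h$ under $Q$ is $\mathbb E_Q(\hat h-h)^2$; see [10, 11]. Put
$$L_m(\hat h)=\sup_{Q\in\mathcal Q_m}\mathbb E_Q(\hat h-h)^2,$$
and define $L_m^\circ$ in the same way from $\mathcal Q_m^\circ$.

**Definition 1 (Effective dimension).** $D(t,m)$ is the infimum of all $D\ge0$ such that, for every $d,N,\Gamma$,
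$$\inf_{\hat h}\sup_{P,h}\mathbb E\,L_m(\hat h)=O\big(n^{-2s/(2s+D)}\big).$$
$D^\circ(t,m)$ is defined likewise from $L^\circ_m$.

Clearly $D^\circ\le D$, and the classical theory gives $D(t,0)=t$. We want to find both quantities for $m\ge1$.

## 3 Composition protects against sparse interventions

For a function on a unit cube, write
$$I_\delta(u)=\int u^2\,\mathbf 1\{|u|>6\delta\}.$$
We first build an estimator whose error has small $I_\delta$. We then show that $I_\delta$ controls the error under interventions.

### 3.1 Large errors can be made rare

**Lemma 1.** There is an estimator $\hat h\in\mathcal C(d,N)$, depending only on the data and the class, such that with probability at least $1-1/n$,
$$I_\delta(\hat h-h)\lesssim\frac{\delta^{-t/s}+\log n}{n}\qquad\text{for all dyadic }\delta\in[1/n,1].$$

*Proof.* A circuit depends in a Lipschitz way on its coefficients and, in sup-norm, on its units, whose arguments are bounded. The entropy bound for Hölder balls therefore gives sup-norm $\delta$-nets $\mathcal N_\delta\subset\mathcal C(d,N)$ with $\log|\mathcal N_\delta|\lesssim\delta^{-t/s}$. Let $\pi_\delta$ be a nearest-point map, and let $H_\delta=\log|\mathcal N_\delta|+2\log n$. Define the antisymmetric statistic
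$$T_\delta(g,g')=\sum_{i=1}^n\big[(g-g')\mathbf 1\{|g-g'|>4\delta\}\big](X_i)\,\Big(Y_i-\frac{g(X_i)+g'(X_i)}2\Big).$$

Accept a circuit $f$ if $T_\delta(g,\pi_\delta f)\le4H_\delta$ for all $\delta$ and all $g\in\mathcal N_\delta$. Acceptance depends only on the tuple $(\pi_\delta f)_\delta$, so fix one representative of each of the finitely many tuples. Let $\hat h$ be the first accepted representative, or $0$ if there is none.

Fix $\delta$ and $g\in\mathcal N_\delta$. Put $g^*=\pi_\delta h$ and $v=(g^*-g)\mathbf 1\{|g^*-g|>4\delta\}$. Wherever $v\ne0$ we have $|h-g^*|\le|v|/4$, so
$$T_\delta(g^*,g)\ge\sum_i\big(v(X_i)^2/4+v(X_i)\xi_i\big).$$
Since $v$ is bounded, there is a constant $c>0$ with
$$\mathbb E\,e^{-T_\delta(g^*,g)/4}\le\big(\mathbb E_Pe^{-v^2/32}\big)^n\le e^{-cn\mathbb E_Pv^2}.$$
Markov's inequality and a union bound show that, with probability at least $1-1/n$,
$$T_\delta(g^*,g)\ge4cn\,\mathbb E_Pv^2-4H_\delta\qquad\text{for all }\delta,g.$$

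On this event $h$ is accepted, and hence so is $\hat h$. Taking $g=\pi_\delta\hat h$ gives $\mathbb E_Pv^2\le2H_\delta/(cn)$. Where $|\hat h-h|>6\delta$, we have $|g^*-g|>4\delta$ and $|\hat h-h|\le\frac32|v|$. The lower bound on the density of $P$ completes the proof. ∎

### 3.2 Errors cannot concentrate too sharply

**Lemma 2.** Let $u$ be bounded in $C^s([0,1]^m)$, let $0<w\le1$, and put $\delta=w^s$. For all $a\in[0,1]^m$,
$$u(a)^2\lesssim\delta^2+w^{-m}I_\delta(u).$$

*Proof.* Take a cube $W\subset[0,1]^m$ of side $w$ containing $a$. On $W$, the function $u$ is within $O(\delta)$ of a polynomial of degree less than $s$. Equivalence of norms on such polynomials gives $u(a)^2\lesssim\delta^2+w^{-m}\int_Wu^2$. The part of $W$ where $|u|\le6\delta$ contributes $O(\delta^2)$. ∎

In the interior, circuits satisfy a stronger inequality when $m>t$.

**Lemma 3.** Let $s>1$ and $\varepsilon>0$, and let $u$ be a circuit of bounded size in $m$ variables. For all small $w$, with $\delta=w^s$, and all $a\in[\frac14,\frac34]^m$,
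$$u(a)^2\lesssim\delta^2+w^{-t-(m-t)/r-\varepsilon}I_\delta(u).$$

The proof is in Appendix A. It shows that on a neighborhood of radius $w^{1/r}$, a circuit of any fixed depth is within $O(\delta)$ of a function whose spectrum has small volume.

Write
$$\Delta(m)=\min\{m,\ t+(m-t)/r\}.$$

**Theorem 1.** For every $m\ge0$ and $\varepsilon>0$, the estimator of Lemma 1 satisfies, uniformly in $P$ and $h$,
$$\mathbb E\,L_m(\hat h)\lesssim n^{-\frac{2s}{2s+t+m}},\qquad \mathbb E\,L^\circ_m(\hat h)\lesssim n^{-\frac{2s}{2s+t+\Delta(m)+\varepsilon}}.$$

*Proof.* Put $u=\hat h-h$. Fix $S$ with $|S|\le m$, and write $x=(y,a)$ with $a=x_S$. For each $y$, the section $u(y,\cdot)$ is a circuit of bounded size. Apply Lemma 2 to it and integrate over $y$. On the event of Lemma 1, and for dyadic $\delta=w^s\ge1/n$,
$$\int\sup_au(y,a)^2\,dy\ \lesssim\ w^{2s}+w^{-m}\,\frac{w^{-t}+\log n}{n}.\tag{1}$$
For every $Q$ with target set $S$, the risk $\mathbb E_Qu^2$ is at most $\Gamma$ times the left side. Choose $w\asymp n^{-1/(2s+t+m)}$. The exceptional event contributes $O(1/n)$, which proves the first bound.

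If $\Delta(m)=m$, the second bound follows from the first. Otherwise $s>1$, and Lemma 3 replaces $w^{-m}$ in (1) by $w^{-\Delta(m)-\varepsilon}$ for interior $a$. ∎

Thresholding matters here. Combining the usual $L^2$ rate with Lemma 2 gives only the effective dimension $t+m+tm/(2s)$.

## 4 The price of an intervened variable

One might expect Theorem 1 to be loose. At height $w^s$, a unit needs all $t$ arguments to store $w^{-t}$ bits. It seems to need further arguments to confine those bits to a thin neighborhood of the intervention. We show that the same arguments can do both jobs.

### 4.1 Hiding a regression problem near an intervention

For $i\in[B]^{d_0}$, define the *plateau*
$$C_i=\{y:By-i\in[\tfrac13,\tfrac23]^{d_0}\}.$$
Let $\chi$ be smooth, supported in $(0,1)$, and equal to $1$ on $[\frac13,\frac23]$. If $d_0\le t$ and $F:[B]^{d_0}\to[-1,1]$ is arbitrary, then
$$B^{-s}\sum_iF(i)\prod_l\chi(By_l-i_l)\tag{2}$$
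is a single unit of bounded norm. It equals $B^{-s}F(i)$ on $C_i$.

**Definition 2 (Screen).** A *$(j,k,\mu)$-screen* consists of a fixed $d_0$ and, for a sequence $w\to0$, the following objects:

- an integer $B\le w^{-1/s}$ with $B^{d_0}\gtrsim w^{-\mu}$;
- centers $\mathbf c_i\in\mathbb R^k$ for $i\in[B]^{d_0}$;
- a map $G:[0,1]^{d_0}\times[-m,m]^j\to\mathbb R^k$ whose coordinates are circuits of bounded size.

For every $y\in C_i$ we require $G(y,0)=\mathbf c_i$ and
$$|G(y,\zeta)-\mathbf c_{i'}|\le w\quad\Longrightarrow\quad i'=i\ \text{ and }\ |\zeta|\le w.\tag{3}$$

Thus moving $\zeta$ away from zero takes the representation away from its own center, and never brings it near another. With $d_0=0$ there are two trivial examples: the empty $(0,0,0)$-screen, and the $(1,1,0)$-screen $G=\zeta$.

**Lemma 4.** Suppose a $(j,k,\mu)$-screen exists with $j\le m$ and $k\le t$. Then:

1. if $j=1$, then $D(t,m)\ge\mu+t-k+m$;
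2. $D^\circ(t,m)\ge\mu+t-k+j+(m-j)/s$;
3. if $k<t$, then $D^\circ(t,m)\ge\mu+t-k-1+j+(m-j)/2$.

These bounds hold even for uniform $P$ and a single known do-intervention.

*Proof.* **Representation.** The covariates are $y\in[0,1]^{d_0}$, $y'\in[0,1]^{t'}$ and $z\in[0,1]^m$. Here $t'=t-k$ in cases 1 and 2, and $t'=t-k-1$ in case 3. The intervention is $\mathrm{do}(z=a)$.

In case 1, take $a=0$ and $\zeta=\sum_lz_l$. Otherwise take $a=(\frac12,\dots,\frac12)$ and split $z-a=(\zeta,\zeta')$ with $\zeta\in\mathbb R^j$. Put $\Phi=(G(y,\zeta),y')$, with the extra coordinate $\|\zeta'\|_2^2$ in case 3. Then $\Phi$ takes values in $\mathbb R^t$.

Extend each $\mathbf c_i$ by every point of a grid of spacing $2w$ in $[w,1-w]^{t'}$, and by a final $0$ in case 3. This gives $M\asymp B^{d_0}w^{-t'}$ centers $\mathbf c\in\mathbb R^t$. By (3), they are more than $w$ apart.

**Gates.** Let $\chi_0:\mathbb R\to[0,1]$ be smooth, supported in $[\frac13,\frac23]$, and equal to $1$ on $[\frac49,\frac59]$. For each coordinate of $y$, introduce the gate $\sum_{i\in[B]}\chi_0(By_l-i)$. In case 2, also introduce the gates $\chi_0(\frac12+w^{-1/s}\zeta'_l)$.

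Call the gates $\gamma_1,\dots,\gamma_q$, and put $w_0=w/(2q+2)$. Each $w_0\gamma_l$ is a unit of bounded norm.

**Hypotheses.** Let $\phi$ be smooth, equal to $1$ on $[-\frac14,\frac14]^t$, and supported in $(-\frac12,\frac12)^t$. Define
$$b_{\mathbf c}=w_0^s\sum_{J\subset\{1,\dots,q\}}(-1)^{|J|}\,\phi\Big(\frac{\Phi-\mathbf c}{w_0}+e_1\sum_{l\in J}\gamma_l\Big),\qquad h_\omega=\sum_{\mathbf c}\omega_{\mathbf c}b_{\mathbf c},$$
for $\omega\in\{0,1\}^M$. The function $w_0^s\sum_{\mathbf c}\omega_{\mathbf c}\phi((\cdot-\mathbf c)/w_0)$ is bounded in $C^s$, and $h_\omega$ is a signed sum of $2^q$ evaluations of it. So all $h_\omega$ lie in one class $\mathcal C(d,N)$ that does not depend on $w$.

**Supports.** If a gate vanishes, the terms of $b_{\mathbf c}$ cancel in pairs. Hence $b_{\mathbf c}\ne0$ requires all gates to be nonzero and $|\Phi-\mathbf c|<w/2$. In particular, the $b_{\mathbf c}$ have disjoint supports.

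On the support of $b_{\mathbf c}$, the point $y$ lies in a plateau. By (3), this is the plateau belonging to $\mathbf c$, and $|\zeta|\le w$. Consequently $z$ is confined to a set of volume $O(w^\vartheta)$, where in the three cases
$$\vartheta=m,\qquad \vartheta=j+\frac{m-j}s,\qquad \vartheta=j+\frac{m-j}2.$$
Since $y'$ also lies within $w$ of a given grid point,
$$\|b_{\mathbf c}\|_{L^2(P)}^2\lesssim w^{2s+\vartheta}/M\lesssim w^{2s+E},\qquad E=\mu+t'+\vartheta.$$

Now set $z=a$. Suppose $y$ lies in the part of the plateau where all gates equal $1$, and $y'$ lies within $w_0/4$ of the grid point. Only the term $J=\emptyset$ survives, so $b_{\mathbf c}=w_0^s$. Under the intervention $Q$, this gives $\mathbb E_Qb_{\mathbf c}^2\gtrsim w^{2s}/M$.

**Testing.** Take $n=\lfloor cw^{-2s-E}\rfloor$ with $c$ small. Hypotheses differing in one bit have Kullback–Leibler divergence $n\|b_{\mathbf c}\|_{L^2(P)}^2/2\le1/2$. By Assouad's lemma [12], the minimax risk is $\gtrsim M\cdot w^{2s}/M\asymp n^{-2s/(2s+E)}$ along this sequence of $n$. ∎

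### 4.2 Unrestricted values cost one dimension each

We need an almost full-dimensional set of points, each with a line through it that avoids all the others. Such configurations were obtained from sets without power differences by Hunter, Pohoata, Verstraete and Zhang [13]. We prove the version we need, using Ruzsa's digit argument [14], and realize it by a circuit.

**Lemma 5.** Let $p$ be an odd prime and $k=1+p(p-1)^2$. There is a $(1,k,\mu)$-screen with
$$\mu\ge k-\frac2{\log p}-\frac{2sk^2}t.$$

*Proof.* Let $\kappa\to\infty$ through multiples of $p$, and put
$$T=p^\kappa,\qquad b=T^{1/p},\qquad K=bT,\qquad \Pi=T^{p-1}=b^{p(p-1)}.$$
Consider points $(\tau,\sigma)\in[T]\times[K]^{k-1}$, where $\sigma$ is indexed by $(\alpha,\beta)\in[p-1]\times[p(p-1)]$. Define
$$A_\alpha(\sigma)=\sum_\beta b^\beta\sigma_{\alpha\beta},\qquad\varphi(\tau,\sigma)=\sum_\alpha\tau^\alpha A_\alpha(\sigma).$$

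**Directions.** For $v\in[b]^{k-1}$ and an integer $q$,
$$\varphi(\tau+q,\sigma+qv)-\varphi(\tau,\sigma)=q\Big(R(q)+\sum_\alpha A_\alpha(v)(\tau+q)^\alpha\Big).$$
Here $R$ is an integer polynomial of degree at most $p-2$ that does not depend on $v$. The polynomials $(\tau+q)^\alpha$ form a $\mathbb Z$-basis of such polynomials. Moreover, the numbers $A_\alpha(v)$ can be assigned arbitrary residues modulo $\Pi$. So each point has a direction $v$ with
$$\varphi(\tau+q,\sigma+qv)\equiv\varphi(\tau,\sigma)+q^{p-1}\pmod\Pi\qquad\text{for all }q.$$

**Colors.** Properly color the cycle $\mathbb Z/p$ with three colors. Color a point by the colors of the base-$p$ digits of $\varphi\bmod\Pi$ in positions $i(p-1)$, for $i\in[\kappa]$.

Let $0<|q|<T$, and let $p^i$ be the largest power of $p$ dividing $q$. By Fermat's little theorem, adding $q^{p-1}$ raises the digit in position $i(p-1)$ by one modulo $p$. Therefore $(\tau+q,\sigma+qv)$ and $(\tau,\sigma)$ have different colors.

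The largest color class has size $M_0$ with
$$K^k\ge M_0\ge\frac{K^k}{b\,3^\kappa}\ge K^{k-2/\log p}.$$

**Circuit.** Put $d_0=t$, $B=\lfloor M_0^{1/t}\rfloor$, $\lambda=B^{-s}$ and $w=\lambda^2/(3K)$. Assign distinct points of this color class, with their directions, to the $B^t$ plateaus. By (2), a circuit of bounded size equals
$$G(y,\zeta)=\Big(\frac{\lambda\tau}T+\zeta,\ \ \frac{\lambda^2\sigma}K+\frac{\lambda v}b\,\zeta\Big)$$
on each plateau. The centers are its values at $\zeta=0$.

Suppose $G(y,\zeta)$ is within $w$ of the center of $(\tau',\sigma')$, and put $q=\tau'-\tau$. The first coordinate gives $\zeta=\lambda q/T+\eta$ with $|\eta|\le w$. The others then give
$$\frac{\lambda^2}K\,|\sigma+qv-\sigma'|\le2w<\frac{\lambda^2}K.$$
So $\sigma'=\sigma+qv$. The two points have the same color, which forces $q=0$. This proves (3).

Finally, $w\le B^{-s}$, $B^t\gtrsim M_0$ and $1/w\le3K^{1+2sk/t}$. We may therefore take $\mu=(k-2/\log p)/(1+2sk/t)$. ∎

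**Theorem 2.** There is a constant $C_s$, depending only on $s$, such that for all $t,m\ge1$,
$$t+m-\min\Big\{1,\frac{C_s}{\log(t+1)}\Big\}\ \le\ D(t,m)\ \le\ t+m.$$
If $s=1$, then $D(t,m)=D^\circ(t,m)=t+m$.

*Proof.* The upper bound is Theorem 1. Lemma 4(1) with the screen $G=\zeta$ gives $D\ge t+m-1$.

For large $t$, Bertrand's postulate supplies an odd prime $p\in[t^{1/7}/2,t^{1/7}]$. Then $k\le t^{3/7}$, and Lemmas 4(1) and 5 give
$$D\ge t+m-2/\log p-2st^{-1/7}.$$
Enlarging $C_s$ covers the remaining $t$. For $s=1$, Lemma 4(2) with the empty screen gives $D^\circ\ge t+m$. ∎

### 4.3 Interior values have two regimes

At a corner of the cube, the single quantity $\sum_lz_l$ localizes all intervened variables. In the interior we need screens with many moving directions and few extra coordinates. Strict convexity provides them, as in Behrend's construction [15].

**Lemma 6.** For all integers $j,\ell\ge1$ and every $\mu<j\ell/(\ell+1)$, there is a $(j,j+\ell,\mu)$-screen.

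*Proof.* Fix an integer $e\ge1$, let $B\to\infty$, and put
$$b=B^e,\qquad T=b^\ell,\qquad\lambda=B^{-s},\qquad w=\frac{\lambda^2}{(2j+2)bT}.$$
Take $d_0=j\ell e$, and read each plateau index as the base-$B$ digits of a vector $\tau\in[T]^j$. Write $\tau=\sum_{\beta\in[\ell]}b^\beta\tau_\beta$ with $\tau_\beta\in[b]^j$.

On the plateaus, the entries of $\lambda\tau/T$ and $\lambda\tau_\beta/b$ are bounded linear combinations of univariate units of the form (2). So a circuit of bounded size equals
$$G(y,\zeta)=\Big(\frac{\lambda\tau}T+\zeta,\ \ \Big\langle\frac{\lambda\tau_\beta}b,\ \frac{\lambda\tau}T+2\zeta\Big\rangle_{\beta\in[\ell]}\Big)$$
there. The centers are its values at $\zeta=0$.

Suppose $G(y,\zeta)$ is within $w$ of the center of $\tau'$. The first $j$ coordinates give $\zeta=\lambda(\tau'-\tau)/T+\eta$ with $|\eta|\le w$. The others give
$$\frac{\lambda^2}{bT}\,\big|\langle\tau_\beta,2\tau'-\tau\rangle-\langle\tau'_\beta,\tau'\rangle\big|\le(2j+1)w<\frac{\lambda^2}{bT}.$$
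The integer inside the absolute value must vanish. Multiplying it by $b^\beta$ and summing over $\beta$ yields $-\|\tau-\tau'\|_2^2=0$. This proves (3).

There are $B^{j\ell e}$ centers, and $w\asymp B^{-e(\ell+1)-2s}$. Taking $e$ large gives the claim. ∎

**Theorem 3.** For all $t,m\ge1$,
$$t+\Delta(m)-4\sqrt{\min(m,t)}\ \le\ D^\circ(t,m)\ \le\ t+\Delta(m).$$
Moreover,
$$\lim_{t\to\infty}\big(D^\circ(t,m)-t\big)=m,\qquad\lim_{m\to\infty}\frac{D^\circ(t,m)}m=\frac1{\min(s,2)}.$$

*Proof.* The upper bound is Theorem 1. By parts 2 and 3 of Lemma 4, every screen with $j\le m$ and $k<t$ gives
$$D^\circ\ge\mu+t-k-1+j+(m-j)/r.\tag{4}$$
Put $\nu=\min(m,t)$ and $\ell=\lfloor\sqrt\nu\rfloor$, so that $\Delta(m)=\nu+(m-\nu)/r$.

If $t\ge\ell+2$, use Lemma 6 with $j=\min(m,t-\ell-1)$. Then $0\le\nu-j\le\ell+1$, and (4) gives
$$t+\Delta(m)-D^\circ\le(\nu-j)\Big(1-\frac1r\Big)+\ell+1+\frac j{\ell+1}\le\frac32(\ell+1)+\sqrt\nu\le4\sqrt\nu.$$
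If $t\le\ell+1$, use the empty screen. The difference is then at most $1+\nu/2\le1+(\ell+1)/2\le4\sqrt\nu$. The limit in $m$ follows from the two-sided bound.

For the limit in $t$, place $m$ copies of the screen of Lemma 5 on disjoint variables, with $p$ as in the proof of Theorem 2. They form an $(m,mk,m\mu)$-screen, and $mk\le t$ for large $t$. Lemma 4(2) gives $D^\circ\ge t+m-m(k-\mu)$, and $k-\mu\to0$. ∎

### 4.4 Practical considerations

Inequality (1) lets the assigned value depend on the remaining covariates. It therefore also covers an adversary who overwrites $m$ coordinates of each test point, provided the test density is bounded. Under the same condition, choosing $m$ continuous treatments by maximizing $\hat h$ has expected regret $O(n^{-s/(2s+t+m)})$, since the regret at $y$ is at most $2\sup_a|\hat h-h|(y,a)$.

These are statistical guarantees. The estimator searches over large nets and is not computationally efficient. The exponents are independent of $d$ and $N$, but the constants are not. The lower bounds concern the worst architecture of arity $t$, and particular architectures may be easier.

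## 5 Outlook

For $s>1$ and fixed $t,m$, we have not found the exact exponent: the additive gaps in Theorems 2 and 3 remain. Better screens would narrow them. Screens built from lines are point-line configurations of the kind studied in the minimal distance problem [13, 16], so an exact answer may require further incidence geometry. It is also open whether least squares over neural networks attains the rates of Theorem 1.

**Conclusion.** Compositional regression keeps a dimension-free exponent under sparse interventions, and the estimator that achieves this also attains the optimal rate when no variable is intervened on. Over all arities, the smallest valid surcharge for $m$ intervened variables is exactly $m$ dimensions. For fixed arity and interior values, the cost per variable tends to exactly $1/\min(s,2)$.

## Appendix A. Proof of Lemma 3

Put $\rho=w^{1/r}$ and $K=\rho/w$. As $s>1$, the number $K$ is a positive power of $1/w$. We will use
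$$w\le\rho,\qquad\rho^2\le w,\qquad\rho^s\le w,\qquad\rho^sK^{-s}=\delta.$$
Assume $\rho\le1/4$, and write the input as $a+\rho x$ with $|x|\le1$.

**Step 1: Expanding the circuit.** An *atom* is a function
$$x\mapsto K^{-|\alpha|}(\partial^\alpha\Psi)(Ax),$$
where $\alpha$ is a multi-index of order $|\alpha|<s$, $A$ is a bounded $t\times m$ matrix, and $\Psi$ is bounded in $C^s(\mathbb R^t)$. We claim that every unit, and hence $u$, has the form
$$c+\rho\langle b,x\rangle+wV(x)+\rho^sE(x)+O(\delta).\tag{5}$$
Here $c$ and $b$ are bounded, $V$ is a polynomial in $x$, and $E$ is a polynomial in $x$ and atoms. The degrees, the coefficients and the number of atoms are bounded.

The inputs have this form, and affine combinations preserve it. By induction, a unit $f$ thus receives the argument
$$c+\rho Ax+R+O(\delta),\qquad R=wV+\rho^sE,$$
now with vector-valued $c,V,E$. Since $f$ is Lipschitz, dropping the last term changes its value by $O(\delta)$.

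Let $T$ be the Taylor polynomial of $f(c+\cdot)$ of degree $\lceil s\rceil-1$. Rescaling the remainder and multiplying by a fixed cutoff gives a function $\Psi$, bounded in $C^s$, with
$$f(c+\eta)=T(\eta)+\rho^s\Psi(\eta/\rho)$$
on the relevant range $|\eta|\lesssim\rho$.

Expand $T(\rho Ax+R)$. Apart from the constant and the term linear in $\rho Ax$, every term without $E$ has coefficient $O(w)$. Every term with $E$ has coefficient $O(\rho^s)$. So this part has the form (5).

For the other part, $R/w$ is a polynomial in $x$ and atoms with bounded coefficients. Taylor's theorem gives
$$\rho^s\Psi(Ax+R/\rho)=\rho^s\sum_{|\alpha|<s}K^{-|\alpha|}(\partial^\alpha\Psi)(Ax)\frac{(R/w)^\alpha}{\alpha!}+O(\delta).$$
This proves (5). Let $q$ bound the number of atom factors in a monomial of the expansion of $u$.

**Step 2: Bounding the spectrum.** Fix an integer $J$ and put $\Lambda=K^{1/J}$. Write $\mathbb B(\lambda)$ for the centered Euclidean ball of radius $\lambda$. Fix a Schwartz function on $\mathbb R^t$ whose Fourier transform is supported in $\mathbb B(1)$ and equals $1$ near zero. Let $S_\lambda$ be convolution with its rescaling to frequency $\lambda$.

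For $\psi=K^{-|\alpha|}\partial^\alpha\Psi$ and $1\le\lambda\le K$,
$$\|\psi-S_\lambda\psi\|_\infty\lesssim K^{-|\alpha|}\lambda^{|\alpha|-s}\le\lambda^{-s}.$$
Put $\psi_0=S_1\psi$ and $\psi_i=(S_{\Lambda^i}-S_{\Lambda^{i-1}})\psi$. Then $\psi=\sum_{i=0}^J\psi_i+O(K^{-s})$. The piece $\psi_i$ has spectrum in $\mathbb B(\Lambda^i)$, and $\|\psi_i\|_\infty\lesssim\Lambda^{-s(i-1)}$.

Substitute these sums into $E$. A product of pieces with indices satisfying $\sum_li_l\ge J+q$ is $O(K^{-s})$. It contributes $O(\delta)$ to $u$, and we discard it. Hence
$$u(a+\rho x)=U(x)+O(\delta)\qquad(|x|\le1),$$
where $U$ is defined on all of $\mathbb R^m$ and $|U(x)|\lesssim(1+|x|)^C$. The function $U$ is a sum of boundedly many terms. Each has its spectrum, as a tempered distribution, in a symmetric convex body
$$\Omega=\mathbb B(\Lambda)+\sum_lA_l^\top\mathbb B(\Lambda^{i_l}),\qquad\sum_li_l<J+q.$$
The $l$-th summand is covered by $O(\Lambda^{ti_l})$ unit balls. Therefore
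$$\operatorname{vol}\Omega\lesssim K^t\Lambda^{m+tq}.$$

**Step 3: A reproducing kernel.** By John's theorem, $\Omega\subset L\,\mathbb B(1)$ for a matrix $L$ with $|\det L|\lesssim\operatorname{vol}\Omega$. All singular values of $L$ are at least $\Lambda$. Fix an even Schwartz function $k_0$ on $\mathbb R^m$ with $\hat k_0=1$ on $\mathbb B(2)$, and put $k_\Omega(x)=|\det L|\,k_0(L^\top x)$. Define $k$ by
$$\hat k=1-\prod_\Omega(1-\hat k_\Omega).$$
This is a signed sum of boundedly many convolutions of the $k_\Omega$. So, for every fixed $p\ge0$,
$$\|k\|_\infty\lesssim K^t\Lambda^{m+tq},\qquad\int|k(x)|\,|x|^p\,dx\lesssim\Lambda^{-p}.$$

Since $\hat k=1$ near the spectrum of $U$ and $k$ is even, $U(0)=\int kU$. Taking $p$ large shows that the region $|x|>1$ contributes $O(\delta)$. The points where $|u|\le6\delta$ also contribute $O(\delta)$, because $\|k\|_1\lesssim1$. Cauchy–Schwarz on the remaining points gives
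$$u(a)^2\lesssim\delta^2+\|k\|_1\|k\|_\infty\,\rho^{-m}I_\delta(u)\lesssim\delta^2+w^{-t-(m-t)/r}\Lambda^{m+tq}I_\delta(u).$$
The number $q$ does not depend on $J$. Choosing $J$ so large that $\Lambda^{m+tq}\le w^{-\varepsilon}$ completes the proof. ∎

## Appendix B. Detailed related work

**Compositional regression.** Dimension-free $L^2$ exponents are established in [1–4, 17] and correspond to $m=0$. The closest earlier work on stronger losses is that of Juditsky, Lepski and Tsybakov [9]. They study $f\circ G$ in sup-norm, for a scalar function $G$ of all $d$ variables, and give upper bounds for smoothness at most two. Two of their devices are used here. Our gates build on their perturbation of an inner function by $w$ over a region of width $w^{1/s}$. Appendix A uses local linearization and convolutions of kernels adapted to different structures, as they do. Imaizumi [18] obtains sup-norm rates for adversarially trained networks on Hölder and Besov classes.

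**Interventions and covariate shift.** Meinshausen [10], for linear models, and Bing et al. [11], for nonlinear ones, show that the causal function uniquely minimizes the population risk over do-interventions on all covariates. We use the same decomposition of the risk. Colangelo and Lee [5] require $L^2$ rates at a fixed treatment value, and (1) supplies such rates for compositional outcome models. We know of no earlier minimax analysis of this loss for these models.

**Testing and combinatorial constructions.** Lemma 1 follows the Le Cam–Birgé method of estimating by pairwise tests on a net [19], with each test restricted to the region where the two candidates clearly differ. The link between point-line configurations and sets without power differences is due to [13], the digit argument to [14], and the use of strict convexity to isolate lattice points to [15]. Our contribution on this side is to realize such configurations as smooth representations and turn them into statistical lower bounds.
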